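# Tight Storage Bounds for Sparse Linear Regression with Restricted Isometry Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far a data matrix can be compressed if it must later be used for sparse linear regression. Zhang et al. (2016) replace the matrix by a randomized low-rank factorization and then run a proximal gradient homotopy on the factors. We allow an arbitrary summary in place of the factorization, and an arbitrary decoder. The task is to recover an $s$-sparse vector in the unit ball of $\mathbb R^d$ to a small error $\delta$, under noise of norm at most $\varepsilon\le c_0\delta$ for a small constant $c_0$. The design satisfies the restricted isometry property, and recovery must succeed with good probability for each fixed response. We prove that the optimal summary has
$$\Theta\Big(ds\Big[\log\frac1\delta+\frac{\log(1/\varepsilon)}{\log(\delta/\varepsilon)}\log\frac ds\Big]\Big)$$
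bits in the worst case. When $s$, $\delta$ and $\varepsilon$ are fixed powers of $d$ and the failure probability tends slowly to zero, we also find the leading constant. It is attained by a rounded Gaussian projection with a shared random seed and exhaustive decoding, so no nonlinear or data-dependent summary does better to first order. For polynomially small $\delta$ and $\varepsilon=c_0\delta$, we further obtain a tight bound on the cost of one iteration in a straight-line model of computation.

## Introduction

This paper concerns the limits of accelerating sparse linear regression by compressing the data matrix. Let $X\in\mathbb R^{d\times n}$ hold $n$ observations of $d$ features, and put $A=X^T/\sqrt n$. With the responses scaled by the same factor, the model is
$$y=A\beta_*+\xi,\qquad \|\beta_*\|_0\le s,\quad\|\beta_*\|_2\le1,\quad\|\xi\|_2\le\varepsilon. \tag{1}$$
Thus $\varepsilon$ bounds the root mean squared regression error. We want an estimate within distance $\delta$ of $\beta_*$.

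Zhang et al. (2016) solve this problem in two phases. The first phase looks only at $X$ and computes a rank-$k$ factorization by random projection. The second phase looks only at the factors and at $y$. It converges geometrically, and both its storage and its cost per iteration fall from $O(nd)$ to $O(nk+dk)$.

A low-rank factorization is only one possible output of the first phase. One could use vector quantization, structured matrices, hashes of the columns, or a decoder trained on the given design. Lower bounds on the number of rows of a linear sketch do not restrict these alternatives. We therefore ask for the smallest number of bits that any first phase can output.

Our contributions, all for worst-case restricted isometry designs and recovery from each fixed response, are the following.

- We determine the optimal storage up to a constant factor when $\delta$ and $\varepsilon/\delta$ are below a small constant. Without noise, $\log(d/s)$ and $\log(1/\delta)$ enter as a sum. When the error must be proportional to the noise, they enter as a product.
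- For $d/s\approx d^a$, $\delta=d^{-b}$, $\varepsilon=d^{-b-c}$ and slowly vanishing failure probability, the optimal storage is asymptotic to
$$ds\log_2d\cdot\min_{0<x\le c}\frac{(a+x)(b+x)}x .$$
Random projection followed by entrywise rounding attains this value.
- For $n\le d$, $\delta=d^{-b}$ and $\varepsilon=c_0\delta$, a straight-line iteration with $O(\log d)$-bit constants needs $\Omega(ds\log(d/s))$ instructions. The homotopy update on a rounded projection matches this bound.

The lower bounds hold already for designs of rank $O(s\log(d/s))$.

## Related Work

We review work on sketched sparse regression and then the sources of our lower bound techniques.

### Random Projection for Sparse Regression

The second phase of Zhang et al. (2016) descends from the homotopy method of Xiao and Zhang (2013) and its single-update variant (Zhang et al. 2015). Oblivious projections for sparse regression were analyzed by Zhou, Lafferty, and Wasserman (2007), Pilanci and Wainwright (2015), and Yang et al. (2015). Herman and Strohmer (2010) studied recovery with a perturbed matrix. Our upper bounds use standard arguments from this literature. The main novelty lies in the matching lower bounds.

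### Lower Bounds for Sketches and Summaries

The closest work is that of Mai et al. (2023). They show that $\Theta(s\log(d/s)/\epsilon^2)$ rows are necessary and sufficient for an oblivious linear sketch to give a $(1+\epsilon)$-approximate sparse least squares solution. Their bounds concern the sketching dimension. Ours concern bits, and the summary may be any function of the design.

Do Ba et al. (2010) and Price and Woodruff (2011) bound the number of linear measurements of a signal needed for sparse recovery. We borrow the use of geometric scales from the former and the Gaussian channel argument from the latter. Alon and Klartag (2017) determine the number of bits needed to preserve pairwise inner products. None of these works determines the storage needed to recover a sparse coefficient vector from a response that arrives later.

We use three further known ideas. Revealing some random variables makes the others nearly independent (Montanari 2008; Raghavendra and Tan 2012). The entropy of independent sums is submodular (Madiman 2008). A random linear combination is nearly Gaussian even when its coefficients are known (Diaconis and Freedman 1984; see Reeves 2017 for entropic versions).

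## Preliminary and Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $A_j$ for the $j$-th column of $A$. Logarithms are natural unless a base is shown. Fix $\theta\in(0,1/100]$. All constants may depend on $\theta$.

**Definition 1** *(Admissible Designs)* The class $\mathcal D$ consists of the matrices $A\in\mathbb R^{n\times d}$ such that
$$(1-\theta)\|u\|^2\le\|Au\|^2\le(1+\theta)\|u\|^2\quad\text{whenever }\|u\|_0\le3s.$$

Let $r=\lceil C_\theta s\log(d/s)\rceil$ with $C_\theta=\Theta(\theta^{-2})$ large enough. An $r\times d$ matrix with independent $\mathcal N(0,1/r)$ entries then satisfies these inequalities with probability at least $1-s/d$ (Baraniuk et al. 2008). Throughout the paper we assume
$$s\ge2,\qquad d\ge C_0s,\qquad n\ge r,$$
where $C_0$ is a large constant.

**Definition 2** *(Two-Phase Scheme)* A $B$-bit scheme consists of two measurable maps that share a random seed $\omega$. The first maps $(A,\omega)$ to a summary $M\in\{0,1\}^B$. The second maps $(M,y,\omega)$ to an estimate $\hat\beta$. For every $A\in\mathcal D$ and every $\beta_*,\xi$ as in (1), we require
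$$\Pr_\omega\big[\|\hat\beta-\beta_*\|>\delta\big]\le p.$$
We denote the least possible $B$ by $B^*$.

Both maps know all the parameters and have unlimited time. A guarantee that holds for all responses simultaneously is stronger than Definition 2, so our lower bounds apply to it as well. Our upper bounds are claimed only for Definition 2.

## Sparse Linear Regression via Rounded Random Projection

Algorithm 1 attains all of our upper bounds. *Rounding* a matrix means moving each entry independently to one of the two adjacent multiples of $\tau/\sqrt k$, with probabilities that preserve its mean.

> **Algorithm 1** Rounded Random Projection
>
> **Input:** $A$, $k$, $\tau$, and later $y$
>
> *// Compress the design*
> 1. Sample $Z\in\mathbb R^{k\times n}$ with independent $\mathcal N(0,1/k)$ entries.
> 2. Round $ZA$ to $\widetilde W$ and round $Z$ to $\widetilde Z$. Store $\widetilde W$.
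>
> *// Recover the sparse vector by either option*
>
> **(a)** Return an $s$-sparse minimizer of $\|\widetilde W\beta-\widetilde Zy\|$.
>
> **(b)** Set $\beta_0=0$ and $\lambda_t=2^{-t}/(6\sqrt s)$. For $0\le t<\lceil\log_2(1/\delta)\rceil$, update
> $$\beta_{t+1}=\operatorname{soft}_{\lambda_t}\big(\beta_t+\widetilde W^T(\widetilde Zy-\widetilde W\beta_t)\big).$$
> Return the last iterate.

Here $\operatorname{soft}_\lambda$ is soft thresholding, so option (b) is the single-update homotopy of Zhang et al. (2015; 2016). The matrix $\widetilde Z$ depends only on the seed. Without a shared seed it can be stored too, which multiplies our storage bounds by $1+n/d$.

### Main Results

All proofs are in the supplementary materials. We begin with the order of the optimal storage.

**Theorem 1** *There is a constant $c_0>0$ such that, for $0<\delta\le c_0$, $0\le\varepsilon\le c_0\delta$ and $p=1/10$,*
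$$B^*=\Theta\Big(ds\Big[\log\frac1\delta+\frac{\log(1/\varepsilon)}{\log(\delta/\varepsilon)}\log\frac ds\Big]\Big).$$
*For $\varepsilon=0$ the ratio of logarithms is read as $1$.*

The product arises because a large coefficient interferes with the search for the small ones. To cancel it, the decoder needs $s\log(d/s)$ bits about the corresponding column, at a resolution set by the size of that coefficient. The first phase does not know this size, so it must pay at every resolution.

The next theorem is our main result.

**Theorem 2** *Fix $a\in(0,1)$ and $b,c>0$. Let $d\to\infty$ with $s=\lfloor d^{1-a}\rfloor$, $\delta=d^{-b}$ and $\varepsilon=d^{-b-c}$. Let $p\to0$ with $p=d^{-o(1)}$. Then $B^*=(\Psi(a,b,c)+o(1))\,ds\log_2d$, where*
$$\Psi(a,b,c)=\min_{0<x\le c}\frac{(a+x)(b+x)}x=\begin{cases}(a+c)(b+c)/c,&c\le\sqrt{ab},\\[2pt](\sqrt a+\sqrt b)^2,&c\ge\sqrt{ab}.\end{cases}$$

The upper bound uses about $(1+a/x)s$ rows and $(b+x)\log_2d$ bits per entry. Theorem 2 says that this trade-off between rank and precision also binds summaries that have neither rows nor entries. Writing down $\beta_*$ to accuracy $\delta$ takes about $(a+b)s\log_2d$ bits, and each feature needs strictly more storage than this. For $a=b=c$ it needs twice as much.

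Option (a) takes exponential time. When $\delta/\varepsilon$ is constant, option (b) reaches the optimal order efficiently.

**Theorem 3** *Under the assumptions of Theorem 1, run Algorithm 1(b) with $\tau=c_0\delta$ and $k=\lceil Cs\log(d/s)\rceil$, for a large constant $C$. With probability at least $9/10$, the summary fits in $O(ds\log(d/s)\log(1/\delta))$ bits, and all iterates satisfy $\|\beta_t\|_0\le2s$ and $\|\beta_t-\beta_*\|\le2^{-t}$.*

Finally we turn to the cost of an iteration. A *compiled iteration* is a straight-line program on real registers. Each instruction either loads an integer of $O(\log d)$ bits or applies a unary or binary operation from a fixed finite list, which includes arithmetic, square root and maximum. The registers initially hold $y$ and zeros. The program is repeated at most $2^d$ times, after which $d$ designated registers hold $\hat\beta$. The program and the number of repetitions may depend arbitrarily on $A$ and on a random seed.

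**Corollary 1** *Fix $b>0$. Let $d$ be large, $n\le d$, $\delta=d^{-b}$, $\varepsilon=c_0\delta$ and $p=1/10$. The least length of compiled iterations that meet the guarantee of Definition 2 is $\Theta(ds\log(d/s))$.*

At this precision, the update of Zhang et al. (2016) is a compiled iteration of length $O(nk+dk)$. The model also covers momentum and gradients built from sparse, Kronecker or butterfly factors. It does not cover memory accesses that depend on $y$.

## Conclusion

We determined how much of a restricted isometry design must be stored for sparse linear regression. In the polynomial regime, rounded random projection is optimal among all summaries, including the leading constant. We have not determined the leading constant for $\varepsilon=0$, whether a polynomial-time decoder can attain $\Psi$, or the optimal storage when all responses must be served simultaneously.

## Supplementary Materials

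### Proofs of the Upper Bounds

We use two published estimates for $k\times m$ matrices.

**(G1)** If $k\ge m\ge2$ and $G$ has independent $\mathcal N(0,1/k)$ entries, then for $q\ge1$,
$$\Pr\Big[\sigma_{\min}(G)\le\frac{k-m+1}{ekq}\Big]\le q^{-(k-m+1)}$$
(Halko, Martinsson, and Tropp 2011, Proposition A.3).

**(G2)** If $E$ has independent centered entries bounded by $\rho$ in absolute value, then $\|E\|\le C\rho(\sqrt k+\sqrt m+v)$ with probability at least $1-2e^{-v^2}$ (Vershynin 2018, Theorem 4.4.5).

Put $E=\widetilde W-ZA$ and
$$w=\widetilde Zy-\widetilde W\beta_*=Z\xi+(\widetilde Z-Z)y-E\beta_*.$$
Taking the second moment of each term and using $\|y\|\le2$ gives
$$\mathbb E\|w\|\le\varepsilon+3\tau. \tag{2}$$

For $\tau\le1$, the $dk$ integers $\sqrt k\,\widetilde W_{ij}/\tau$ have expected absolute value at most $3/\tau$. At most $(2e(R+1))^m$ vectors in $\mathbb Z^m$ have $\ell_1$ norm at most $mR$. By Markov's inequality, except with probability $p/4$, the matrix $\widetilde W$ can therefore be stored in
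$$dk\log_2\big(C/(p\tau)\big)\ \text{bits}. \tag{3}$$
We count an overflow as a failure.

**Lemma 1** *Let $q\ge2$ and $\delta\le1$. For a small constant $c_1$, set*
$$k=s+\Big\lceil\frac{s\log(ed/s)+\log(8/p)}{\log q}\Big\rceil,\qquad\mu=\frac{k-s}{kq},\qquad\tau=\frac{c_1p\mu\delta}{\log q}.$$
*If $\varepsilon\le p\mu\delta/96$, then Algorithm 1(a) is a scheme of size (3).*

*Proof.* For $|S|=s$, let $\mathcal V_S$ be the span of $\beta_*$ and the vectors supported on $S$. It has dimension at most $s+1$ and consists of $2s$-sparse vectors. Apply (G1) to $Z$ on an $(s+1)$-dimensional space containing $A\mathcal V_S$. Except with probability $\binom dsq^{-(k-s)}\le p/8$, we get $\|ZAu\|\ge\mu\|u\|/3$ on all the spaces $\mathcal V_S$.

Given $Z$, apply (G2) with $v^2=k\log q$ to the columns of $E$ indexed by $S\cup\operatorname{supp}\beta_*$. Except with probability $p/4$, all these submatrices have norm $O(\tau\sqrt{\log q})\le\mu/6$. Hence $\|\widetilde Wu\|\ge\mu\|u\|/6$ on every $\mathcal V_S$.

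The vector $\hat\beta-\beta_*$ lies in some $\mathcal V_S$, and minimality gives $\|\widetilde W(\hat\beta-\beta_*)\|\le2\|w\|$. By (2), except with probability $p/4$,
$$\|\hat\beta-\beta_*\|\le\frac{48(\varepsilon+3\tau)}{p\mu}\le\delta.$$
The failure probabilities, including overflow, sum to less than $p$. ∎

*Upper bound in Theorem 1.* Take $q=\min\{d/s,\ \delta/(2000\varepsilon)\}$. Then $k\ge2s$ and $\mu\ge1/(2q)$, so Lemma 1 applies. It gives
$$B^*=O\Big(ds\log\frac ds\,\Big(1+\frac{\log(1/\delta)}{\log q}\Big)\Big).$$
For small $c_0$, either $q=d/s$ or $\log q\ge\frac12\log(\delta/\varepsilon)$. Both cases give the stated bound. ∎

*Upper bound in Theorem 2.* Take $q=d^x$ with $0<x<c$ fixed. Then $k=(1+a/x+o(1))s$, $\mu=\Theta(d^{-x})$ and $\tau=d^{-b-x-o(1)}$. Lemma 1 applies for large $d$ and gives the constant $(1+a/x)(b+x)$. Take the infimum over $x$. ∎

*Proof of Theorem 3.* The storage bound is (3). With probability at least $0.99$, the matrix $Z$ preserves norms within a factor $1\pm1/100$ on the images under $A$ of all $3s$-sparse vectors. This follows from the net argument of Baraniuk et al. (2008), applied to $\binom d{3s}$ subspaces of dimension $3s$.

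For small $c_0$, (G2) and (2) give two more events, each of probability at least $0.99$. On the first, all $3s$-column submatrices of $E$ have norm at most $1/100$. On the second, $\|w\|\le\delta/24$. On these three events, $\widetilde W$ has restricted isometry constant at most $1/12$ at order $3s$.

We now use induction, as in Zhang et al. (2015). Suppose that $\|\beta_t-\beta_*\|\le2^{-t}$ and that $\beta_t$ has at most $s$ nonzero entries outside $\operatorname{supp}\beta_*$. We have $\beta_{t+1}=\operatorname{soft}_{\lambda_t}(\beta_*+v)$, where
$$v=(I-\widetilde W^T\widetilde W)(\beta_t-\beta_*)+\widetilde W^Tw.$$
Since $2^{-t}\ge\delta$, every set $S$ of size at most $s$ satisfies
$$\|v_S\|\le2^{-t}/12+2\|w\|\le\lambda_t\sqrt s.$$
So fewer than $s$ entries of $v$ exceed $\lambda_t$ in magnitude, which preserves the sparsity hypothesis. The new error is at most $2\lambda_t\sqrt s$ on the support of $\beta_*$ and at most $\lambda_t\sqrt s$ off it. These add up to $2^{-t-1}$. ∎

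### Entropy Notation

In both lower bounds, $A$ has $r$ rows of independent $\mathcal N(0,1/r)$ entries, and its remaining rows are zero. We work in $\mathbb R^r$. The symbol $N[\sigma]$ denotes a fresh $\mathcal N(0,\sigma^2I/r)$ vector.

Let $h$ denote differential entropy. For independent $V$ and $Y$ with finite second moments and $h(Y)$ finite, define
$$\langle V\mid Y\rangle=h(V+Y)-h(Y)=I(V;V+Y)\ge0.$$
We use the following facts, also in conditional form. All summands are independent.

**(E1)** Adding a summand to $Y$ cannot increase $\langle V\mid Y\rangle$. Conditioning on side information $\mathcal W$, with $(Y,\mathcal W)$ independent of $V$, cannot decrease it.

**(E2)** $\langle V+V'\mid Y\rangle=\langle V\mid Y\rangle+\langle V'\mid Y+V\rangle$. This lies between $\langle V\mid Y\rangle$ and $\langle V\mid Y\rangle+\langle V'\mid Y\rangle$.

**(E3)** $\langle V\mid Y+N[\sigma]\rangle\le r\,\mathbb E\|V\|^2/(2\sigma^2)$.

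**(E4)** $\langle N[\sigma]\mid Y\rangle\le\mathrm{KL}(Y\,\|\,N[1])+r\sigma^2/2$.

Fact (E1) is data processing, (E2) is telescoping, and (E3) is the Gaussian channel bound. For (E4), subtract the identity
$$h(Y)=\tfrac r2\log\tfrac{2\pi}r+\tfrac r2\mathbb E\|Y\|^2-\mathrm{KL}(Y\,\|\,N[1])$$
from the same identity for $Y+N[\sigma]$.

### Proof of the Lower Bound in Theorem 1

Let $j$ be uniform among the last $\lceil d/2\rceil$ indices, and put $\Gamma=A_j$. Let $\mathcal F$ consist of $\omega$, $M$, $j$ and the first $\lfloor d/2\rfloor$ columns. Since the columns are independent,
$$\mathcal I:=I(\Gamma;\mathcal F)\le2B\log2/d.$$
The function $F(\sigma)=h(\Gamma+N[\sigma]\mid\mathcal F)$ is nondecreasing. By (E4),
$$F(\sigma)-F(0)\le\mathcal I+r\sigma^2/2. \tag{4}$$

Let $\mathcal U$ be a set of $(s-1)$-sparse vectors on the first $\lfloor d/2\rfloor$ coordinates, with norms at most $\rho\le1/2$ and mutual distances above $2\delta$. For $u$ uniform in $\mathcal U$ and $0<\alpha\le1/2$, give the decoder
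$$y=\alpha\Gamma+Au+N[\varepsilon/4].$$
The design is inadmissible with probability at most $1/10$, and the noise exceeds $\varepsilon$ with probability at most $1/16$. So the decoder identifies $u$ with probability at least $0.7$.

For $\sigma\ge\varepsilon/4$, adding noise and applying (E3) gives
$$h(y\mid\mathcal F)\le h(\alpha\Gamma+N[\sigma]\mid\mathcal F)+\frac{r\rho^2}{2\sigma^2}.$$
Fano's inequality now yields
$$0.7\log|\mathcal U|-\log2\le I(u;y\mid\mathcal F)\le\frac{r\rho^2}{2\sigma^2}+F\Big(\frac\sigma\alpha\Big)-F\Big(\frac\varepsilon{4\alpha}\Big). \tag{5}$$

*The term with $\log(d/s)$.* Take $s-1$ disjoint blocks of $q=\lfloor\lfloor d/2\rfloor/(s-1)\rfloor$ coordinates. Consider the vectors with one entry $3\delta/\sqrt{s-1}$ in each block. A greedy choice gives at least $(\sqrt q/2)^{s-1}$ of them that differ pairwise in at least half the blocks. They form a set $\mathcal U$ with $\rho=3\delta$ and $H:=\log|\mathcal U|=\Theta(s\log(d/s))$. Also $10\log2\le H\le r$.

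Put $\sigma_0=\sqrt{H/(5r)}$ and $\sigma=3\delta/\sigma_0$. Then (5) gives
$$F(\sigma/\alpha)-F(\varepsilon/(4\alpha))\ge H/2.$$
For small $c_0$ we have $6\delta\le\sigma_0^2$, that is, $2\sigma\le\sigma_0$.

If $\varepsilon=0$, take $\alpha=1/2$ and use (4) to get $\mathcal I\ge0.4H$. Otherwise let $K=4\sigma/\varepsilon$ and take $\alpha=K^{-i}/2$ for $i=0,1,\dots$. Then $F$ grows by at least $H/2$ on each interval $[\varepsilon K^i/2,\ \varepsilon K^{i+1}/2]$. The number of these intervals below $\sigma_0$ is $\lfloor\log(2\sigma_0/\varepsilon)/\log K\rfloor\ge1$. By (4),
$$\mathcal I\ge\frac H5\cdot\frac{\log(2\sigma_0/\varepsilon)}{\log(12\delta/(\sigma_0\varepsilon))}. \tag{6}$$
Since $\sigma_0=\Theta(1)$, this is the required term. In both cases we have also shown that $r=O(\mathcal I)$.

*The term $\log(1/\delta)$.* Let $\mathcal U$ be a maximal $2\delta$-separated subset of the ball of radius $1/2$ on $s-1$ fixed coordinates. Comparing volumes gives $|\mathcal U|\ge(4\delta)^{-(s-1)}$. With $\alpha=\rho=\sigma=1/2$, inequalities (4) and (5) give
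$$0.7(s-1)\log\frac1{4\delta}-\log2\le\mathcal I+r=O(\mathcal I).\qquad∎$$

*Remark.* The contraction condition of Zhang et al. (2016) calls for isometry constants of order $s^{-1/2}$, and their error bound amplifies the noise by order $\sqrt s$. Inequality (6) covers this setting too, since it holds for every $r\le n$ that makes $A$ admissible with probability $9/10$, provided $r\ge H$ and $6\delta\le\sigma_0^2$. Take $r=\Theta(s^2\log(d/s))$, so that $\sigma_0=\Theta(s^{-1/2})$. The term with $\log(d/s)$ in Theorem 1 then remains a lower bound whenever $n\ge r$, $\delta/\varepsilon\ge\sqrt s$, and $s\delta$ is below a small constant.

*Proof of Corollary 1.* A compiled iteration of length $\ell$, together with its repetition count, is a summary of $O(\ell\log(\ell+d)+d)$ bits. Theorem 1 requires $\Omega(ds\log(d/s)\log d)$ bits, so $\ell=\Omega(ds\log(d/s))$. Conversely, a step of Algorithm 1(b) takes $O(k(n+d))$ instructions. By Markov's inequality, all the integers representing $\widetilde W$ and $\widetilde Z$ have $O(\log d)$ bits with probability $1-o(1)$. The proof of Theorem 3 leaves room for this extra failure probability. ∎

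### A Smoothing Lemma

The next lemma turns a little uncertainty at one scale into almost complete smoothness at many finer scales. Below, $g$ denotes a fresh standard normal variable.

**Lemma 2** *Let $\zeta$ be a square integrable real variable with side information $\mathcal W$, and suppose that*
$$\mathbb E\operatorname{Var}(\zeta\mid\zeta+g,\mathcal W)\ge\nu>0.$$
*Let $(\zeta_l,\mathcal W_l)$, $1\le l\le m$, be independent copies, with $m\ge3$. Let $\alpha$ be an independent uniform unit vector in $\mathbb R^m$, and put $\bar\zeta=\sum_l\alpha_l\zeta_l$. If $e^{-\sqrt m}\le t\le t'\le1$, then*
$$h(\bar\zeta+t'g\mid\alpha,\mathcal W_1,\dots,\mathcal W_m)-h(\bar\zeta+tg\mid\alpha,\mathcal W_1,\dots,\mathcal W_m)\le C_\nu(t'^2+1/m).$$

*Proof.* We first extract random signs. Let $\zeta'$ be a conditionally independent copy of $\zeta$ given $(\zeta+g,\mathcal W)$, and put $w=|\zeta-\zeta'|/2$. Then $\mathbb Ew^2\ge\nu/2$. Each of $\zeta$ and $\zeta'$ differs from $\zeta+g$ by a standard normal variable, so $\mathbb Ew^4\le3$. The Paley–Zygmund and Markov inequalities give
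$$\Pr[\nu/4\le w^2\le18/\nu]\ge\nu^2/48-\nu^2/108\ge\nu^2/96.$$
The pair $(\zeta,\zeta')$ is exchangeable given $\mathcal W$. Given $\mathcal W$ and the unordered pair, $\zeta$ is therefore the midpoint plus $w$ times a fair sign.

Do this for each copy, and call $l$ *active* if $\nu/4\le w_l^2\le18/\nu$. Reveal all the unordered pairs and the signs of the inactive copies. By (E1), this can only increase the quantity to be bounded. With probability $1-e^{-\Omega(m)}$ there are at least $\nu^2m/200$ active copies. Otherwise we use the bound $\log(t'/t)\le\sqrt m$, which follows from (E1) and contributes $O(1/m)$ in expectation.

Fix revealed data with that many active copies. Write $\alpha=G/\|G\|$ with $G\sim\mathcal N(0,I_m)$, and let $\chi_l$ be the hidden signs. Summing over active $l$, define
$$\Sigma=\sum G_lw_l\chi_l,\qquad v=t^2+\sum w_l^2=\Theta(m).$$
After subtracting known terms and multiplying by $\|G\|$, we must bound
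$$h(\Sigma+t'\|G\|g\mid G)-h(\Sigma+t\|G\|g\mid G).$$
The first entropy is at most $\frac12\log(2\pi e(v+mt'^2))$. The second is at least
$$h(\Sigma+tg\mid G)-\mathbb E\log_+\frac1{\|G\|}\ \ge\ \tfrac12\log(2\pi ev)-I(G;\Sigma+tg)-\frac1{m-2}.$$
Here we used $\mathbb E\|G\|^{-2}=1/(m-2)$ and the fact that $\Sigma+tg$ is exactly $\mathcal N(0,v)$.

It remains to bound the mutual information. Let $f_G$ and $f$ be the conditional and unconditional densities of $\Sigma+tg$. For independent sign vectors $\chi$ and $\chi'$, put $\phi=v^{-1}\sum w_l^2\chi_l\chi'_l$. Then $\mathbb Ef_G(z)^2$ is the average over $\chi,\chi'$ of the centered bivariate normal density at $(z,z)$, with variances $v$ and correlation $\phi$. Jensen's inequality and a Gaussian integral give
$$I(G;\Sigma+tg)\le\log\int\frac{\mathbb Ef_G(z)^2}{f(z)}\,dz=\log\mathbb E\frac1{1-\phi}.$$
We have $\mathbb E\phi=0$, $\mathbb E\phi^2=O(1/m)$ and $1-\phi\ge t^2/v$. Hoeffding's inequality gives $\Pr[\phi>1/2]\le e^{-\Omega(m)}$. Thus
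$$\mathbb E\frac1{1-\phi}=1+\mathbb E\frac{\phi^2}{1-\phi}\le1+O(1/m)+\frac v{t^2}e^{-\Omega(m)}=1+O(1/m).\qquad∎$$

### Proof of the Lower Bound in Theorem 2

We hide a weak sparse signal under interference from a few columns. At each noise level, we show that either the response reveals the signal's coefficients almost down to that level, or that level contributes almost no information about the support. This selects a level at which the summary must pay for both the support and the coefficients. Interference at many amplitudes then forces it to pay at the same rate at all coarser levels.

Take an optimal scheme, so that $B=O(ds\log d)$ by the upper bound. Note that $r=\Theta(s\log d)$. Fix $0<\eta<\min(a,b)/5$ and set
$$K=d^\eta,\qquad\sigma_i=K^{-i},\qquad N_i=N[\sigma_i],$$
$$P=\lfloor b/\eta\rfloor-1,\qquad L=\lceil(b+c)/\eta\rceil+1.$$
Then $P\ge4$, $\sigma_P\ge K\delta$ and $\sigma_L\le\varepsilon/K$. Also set
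$$m=\lceil\log^3d\rceil,\qquad m_0=L(m+1),\qquad s'=s-m_0.$$
Until the last line of the proof, $\eta$ is fixed and $d\to\infty$.

**Step 1: The response.** Order the columns by a uniform random permutation $\pi$. Let $R$ be the first $T$ indices, where $T\in[\eta d,2\eta d]$ is chosen in Step 2. Name the next $m_0$ columns $\Gamma_{l,i}$, for $0\le l\le m$ and $1\le i\le L$. With $\alpha$ a uniform unit vector in $\mathbb R^m$, define
$$\Xi_l=\sum_{i=1}^LK^{-i}\Gamma_{l,i},\qquad\Xi=\sum_{l=1}^m\alpha_l\Xi_l.$$
For $j\in R$, let $V_j[\rho]=\rho gA_j/\sqrt r$, with a fresh $g$ at each use. Let $S=(J_1,\dots,J_{s'})$ be uniform in $R^{s'}$, and put $U_S=\sum_lV_{J_l}[\sigma_P]$. The response is
$$y=\Xi_0+\Xi+U_S+N_L.$$
This equals $A\beta_*+N_L$ for an $s$-sparse $\beta_*$, and $(\beta_*,N_L)$ is independent of $(A,\omega)$. Since $\mathbb E\|\beta_*\|^2=o(1)$ and $\mathbb E\|N_L\|^2=o(\varepsilon^2)$, the decoder fails with probability $o(1)$.

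**Step 2: Making the interfering columns independent.** For $0\le T<d$, let
$$I_T=I\big(M;A_{\pi(T+1)}\mid\omega,\pi,A_{\pi(1)},\dots,A_{\pi(T)}\big).$$
The chain rule gives $\sum_TI_T\le B\log2$. Since the columns are independent, $I_T$ is the information that $M$ and $T$ random columns carry about another random column. It is therefore nondecreasing in $T$. For $T\le2\eta d$, this gives
$$I_T\le\frac{B\log2}{(1-2\eta)d}=O(r). \tag{7}$$
By pigeonhole, we can choose $T$ with $\eta d\le T\le2\eta d-m_0$ and $I_{T+m_0}-I_T=O(m_0r/d)$.

Let $\mathcal F$ consist of $\omega$, $M$, and the first $T$ indices and columns. For $j\notin R$, let $\mathsf P_j$ be the law of $A_j$ given $\mathcal F$. Given $(\mathcal F,\pi)$, compare the joint law of the $m_0$ interfering columns with the product of its marginals. The expected KL divergence is
$$\sum_{l=0}^{m_0-1}(I_{T+l}-I_T)=O(m_0^2r/d)=o(1).$$

We now change the experiment. For each $\Gamma_{l,i}$, independently, draw a uniform index $j\notin R$ and then a vector from $\mathsf P_j$. By Pinsker's inequality and $m_0^2=o(d)$, this changes the joint law by $o(1)$ in total variation. The decoder still fails with probability $o(1)$.

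**Step 3: Fixing the revealed data.** With probability $1-o(1)$, the following hold for a constant $c_2>0$ depending on $L$.

**(R1)** $0<\|A_j\|\le2$ for all $j\in R$.

**(R2)** Every subset of $R$ of size at least $T/L$ contains $2r$ indices for which $\sum_jA_jA_j^T\succeq c_2^2I$.

Property (R1) is a chi-square tail bound. For (R2), split $R$ into groups of size $4Lr$ and a smaller remainder. As $r=o(T)$, a subset of size at least $T/L$ has $2r$ members in some full group. Apply (G1) with $q=2^{4L+1}$ to every choice of $2r$ columns within a group. The union bound is $d\,2^{4Lr}q^{-r}=o(1)$.

Let $D$ be the average of $\mathrm{KL}(\mathsf P_j\,\|\,N[1])$ over $j\notin R$. Then $D\ge0$ and $\mathbb ED=I_T$. By averaging, there is a value of $\mathcal F$ for which (R1) and (R2) hold, the conditional failure probability is $o(1)$, and
$$D\le(1+o(1))I_T. \tag{8}$$
Fix this value. From now on, all entropies are also conditioned on $\alpha$ and on the indices of the $\Gamma_{l,i}$. Write
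$$\Delta_i(Y)=h(Y+N_{i-1})-h(Y+N_i).$$
By (E1), adding an independent summand to $Y$ cannot increase $\Delta_i(Y)$.

**Step 4: Unresolved levels carry no information.** Fix $S$. For $P+1\le i\le L+1$ and $j\in R$, put
$$Y_i=\Xi_0+U_S+N_i,\qquad f_i(j)=\langle V_j[\sigma_P]\mid Y_i\rangle.$$
Call level $i$ *resolved for $S$* if
$$\frac1T\sum_{j\in R}f_i(j)\ge(i-P-5)\log K.$$
Every level $i\le P+5$ is resolved. We claim that, uniformly in $S$,
$$\Delta_{i-1}(\Xi_0+\Xi+U_S)=o(r)\quad\text{if level }i\text{ is unresolved for }S. \tag{9}$$

Let $i$ be unresolved. By Markov's inequality, at least $T/(i-P-4)\ge T/L$ indices $j$ satisfy $f_i(j)\le(i-P-4)\log K$. Fix such a $j$. Decompose $Y_i=\zeta A_j/\sqrt r+Y^\perp$ with $Y^\perp$ orthogonal to $A_j$. Let $\mathcal W$ consist of $Y^\perp$ and the indices of the columns in $\Xi_0$.

The I-MMSE identity (Guo, Shamai, and Verdú 2005) states that
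$$\frac{d}{d\log\rho}\,h(\zeta+\rho g\mid\mathcal W)=1-\rho^{-2}\,\mathbb E\operatorname{Var}(\zeta\mid\zeta+\rho g,\mathcal W).$$
The range $\sigma_{i-3}\le\rho\le\sigma_P$ has logarithmic length $(i-P-3)\log K$, and the entropy grows by at most $f_i(j)$ over it. Hence some $\rho$ in this range satisfies
$$\mathbb E\operatorname{Var}(\zeta\mid\zeta+\rho g,\mathcal W)\ge\rho^2/L.$$

Form independent copies $Y_i^{(1)},\dots,Y_i^{(m)}$ of $Y_i$, using $\Xi_1,\dots,\Xi_m$ and the same $S$. Since $U_S+N_i$ is a centered Gaussian vector and $\|\alpha\|=1$, the sum $\sum_l\alpha_lY_i^{(l)}$ has the same conditional law as $\Xi+U_S+N_i$. Apply Lemma 2 to $\zeta/\rho$ with
$$\nu=\frac1L,\qquad t=\frac{\sigma_{i-1}}{4\rho}\ge d^{-O(1)}\ge e^{-\sqrt m},\qquad t'^2=t^2+\frac{\sigma_{i-2}^2}{c_2^2\rho^2}=O(K^{-2}).$$
By (E1) we may then drop the conditioning on the orthogonal components. This gives
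$$\big\langle V_j[\sigma_{i-2}/c_2]\ \big|\ \Xi+U_S+N_i+V_j[\sigma_{i-1}/4]\big\rangle=o(1),$$
uniformly in $j$ and $S$. By (R1), the covariance of $N_{i-1}$ dominates that of $N_i+V_j[\sigma_{i-1}/4]$. Another use of (E1) gives
$$\big\langle V_j[\sigma_{i-2}/c_2]\ \big|\ \Xi_0+\Xi+U_S+N_{i-1}\big\rangle=o(1).$$
Choose $2r$ such indices $j$ as in (R2). The sum of the vectors $V_j[\sigma_{i-2}/c_2]$ is Gaussian with covariance at least $\sigma_{i-2}^2I/r$. The two inequalities in (E2) now bound the left side of (9) by $2r\cdot o(1)$, which proves the claim.

**Step 5: Resolved levels reveal the coefficients.** For each $S$, (E2) gives
$$\langle U_S\mid\Xi_0+N_i\rangle=\sum_{l=1}^{s'}\Big\langle V_{J_l}[\sigma_P]\ \Big|\ \Xi_0+N_i+\sum_{l'<l}V_{J_{l'}}[\sigma_P]\Big\rangle.$$
The $l$-th term is a function of $J_1,\dots,J_l$. By (E1) and (R1), it lies between $0$ and $\frac12\log(1+4\sigma_P^2/\sigma_i^2)=O(\log d)$. By (E1), its mean given $J_1,\dots,J_{l-1}$ is at least $T^{-1}\sum_jf_i(j)$, however $S$ is completed.

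The deviations from these conditional means are martingale differences, so their sum has standard deviation $O(\sqrt s\log d)=o(r)$. Thus, with probability $1-o(1)$ over $S$, every level $i$ resolved for $S$ satisfies
$$\langle U_S\mid\Xi_0+N_i\rangle\ge s'(i-P-5)\log K-o(r). \tag{10}$$

There are fewer than $L$ levels. So there are a level $i_*$ and a set of values of $S$, of probability at least $1/(2L)$, on which (10) holds and $i_*$ is the largest resolved level. Condition $S$ on this set. It remains independent of the other randomness, and the decoder still fails with probability $o(1)$. From here on $S$ is random again, and conditioning on it is shown explicitly.

**Step 6: The support is visible at level $i_*$.** Let $\mathcal L$ index the $s$ largest entries of $\hat\beta$ in magnitude. When the decoder succeeds, the part of $\beta_*$ outside $\mathcal L$ has norm at most $2\delta$. So $\mathcal L$ misses at most $4r/K=o(s)$ coordinates of magnitude at least $\delta\sqrt{K/r}$.

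The coordinate $J_l$ has at least this magnitude unless its index is repeated or its Gaussian multiplier is below $K^{-1/2}$ in absolute value. These exceptions have probability $O(s/T+K^{-1/2})=o(1)$. Hence $\sum_l\Pr[J_l\notin\mathcal L]=o(s)$.

The Shannon entropies satisfy
$$H(S)\ge s'\log T-\log(2L),\qquad H(J_l\mid y)\le\log(2s)+\Pr[J_l\notin\mathcal L]\log T.$$
Therefore $I(S;y)\ge as\log d-o(r)$.

Let $y'=\Xi_0+\Xi+U_S+N_{i_*-1}$. Since $i_*-1\le L$, we have $h(y')\ge h(y)$. Summing (9) over $i_*<i\le L+1$ gives $h(y'\mid S)\le h(y\mid S)+o(r)$. Moreover, $y'$ is obtained from $Y_{i_*}$ by adding independent summands. Thus
$$I(S;Y_{i_*})\ge I(S;y')\ge as\log d-o(r).$$
Put $x=(i_*-P)\eta$, so that $\eta\le x\le c+5\eta$. Adding the average of (10) to the last inequality gives
$$h(Y_{i_*})-h(\Xi_0+N_{i_*})\ge(a+x-5\eta)s\log d-o(r). \tag{11}$$

**Step 7: Charging all coarser levels.** Adding noise and applying (E3) and (R1) gives
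$$h(Y_{i_*})\le h(\Xi_0+U_S+N_P)\le h(\Xi_0+N_P)+2s.$$
So the left side of (11) is at most $2s+\sum_{i=P+1}^{i_*}\Delta_i(\Xi_0)$.

Let $\Gamma$ be a single interfering column, and put $\kappa_i=\Delta_i(\Gamma)\ge0$. Telescoping and (E4) give
$$\sum_{i=2}^L\kappa_i\le D+r\sigma_1^2/2=D+o(r).$$
Rescaling shows that $\Delta_i(K^{-l}\Gamma)=\kappa_{i-l}$. The sum $\Xi_0$ contains an independent copy of $K^{-l}\Gamma$ for every $1\le l\le L$. Hence, for $3\le i\le L+1$,
$$\Delta_i(\Xi_0)\le\bar\kappa_{i-1},\qquad\text{where }\bar\kappa_i=\min_{2\le i'\le i}\kappa_{i'}.$$
The sequence $\bar\kappa_2,\dots,\bar\kappa_{i_*-1}$ is nonincreasing. Its last $i_*-P$ terms therefore have at most the average of all its terms, and
$$\sum_{i=P+1}^{i_*}\Delta_i(\Xi_0)\le\frac{i_*-P}{i_*-2}\,(D+o(r))\le\frac x{b+x-4\eta}\,(D+o(r)).$$

Comparing this with (11) yields
$$D\ge\frac{(a+x-5\eta)(b+x-4\eta)}x\,s\log d-o(r).$$
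Together with (7) and (8), this gives
$$\liminf_{d\to\infty}\frac{B^*}{ds\log_2d}\ge(1-2\eta)\Big(1-\frac{5\eta}a\Big)\Big(1-\frac{4\eta}b\Big)\Psi(a,b,c+5\eta).$$
Since $\Psi$ is continuous, letting $\eta\to0$ completes the proof. ∎
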